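# Narrowing the IV–OLS Bounds under Treatment-Induced Truncation: Sharp Sample-Size Results for Gaussian Models

Claude

*Autonomous unpublished manuscript*

> In a linear Gaussian model whose sample is truncated on a variable caused by treatment alone, the instrumental variables (IV) and OLS estimands bound the causal effect (Elwert and Segarra 2020). We determine how far any method can narrow these bounds in the worst case. The analyst has $n$ retained observations and knows that at least a share $p\le 0.99$ of the population is retained. The selection variable, its cutoffs, and the population mean and variance of treatment are unknown. We present three sets of results. First, the effect is point identified by six moments under interval truncation and by four under one-sided truncation, and not by fewer. Second, up to absolute constants, the shortest valid confidence interval has length $\min\{1,(np^{16})^{-1/6}\}$ times the IV–OLS gap under interval truncation, and $\min\{1,(\log^6(e/p)/n)^{1/4}\}$ times the gap under one-sided truncation. Third, if $n$ grows more slowly than $p^{-16}$ or $\log^6(e/p)$, respectively, then no method removes any fixed fraction of the gap.

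## 1 Introduction

Conditioning on a descendant of a confounded treatment biases IV analysis. Elwert and Segarra [2020] derive this bias exactly for linear models with homogeneous effects and normal errors. When selection depends on treatment alone, IV and OLS err in opposite directions, so the two estimands bound the causal effect.

These bounds use only second moments. Yet truncation also changes the shape of the retained distribution, and the model is fully parametric. One might therefore expect a likelihood or higher-moment correction to replace the bounds with a precise estimate. This paper shows that such a correction exists, and that it can require very large samples. In the worst case, the number of observations needed to make any fixed improvement on the bounds grows as the sixteenth power of the inverse retained share.

Past research comes close to this question from three directions. First, the retained treatment follows the hidden-truncation distribution of Arnold et al. [1993]. Its likelihood carries little information about an unknown cutoff (Gerber and Pelgrin 2015), and it has singular information even with a single cutoff fixed at zero (Hallin and Ley 2014). Second, Song [2026] obtains minimax squared error of order $n^{-2/3}$ for outcome slopes in a Gaussian model with probit selection. Third, Liu et al. [2026] recover a Gaussian truncated to an unknown halfspace from three moments. There, truncation acts on the observed variables, whereas here it acts on a latent one. To our knowledge, earlier work gives neither the minimax rate for a latent interval with unknown endpoints nor the sharp dependence of our two rates on the retained share.

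This paper makes two contributions. We construct pairs of models with different causal effects and nearly identical retained distributions. We then prove a moment inequality showing that these pairs are the worst possible, up to constants. The lower bounds use Le Cam's two-point method (Tsybakov 2009). For the inequality, we borrow from Kalai et al. [2010] the idea of removing a common Gaussian component and counting the crossings of two densities.

Section 2 defines the model. Section 3 treats identification. Section 4 presents the rates. Section 5 concludes. All proofs are in the Appendix.

## 2 Instrumental Variables under Truncation

We use the baseline model of Elwert and Segarra [2020, Figure 1]:
$$T=\pi Z+\delta_1U+\varepsilon_T,\qquad Y=\beta T+\delta_2U+\varepsilon_Y,\qquad S=\gamma\,\frac{T-\mu}{\sigma}+\varepsilon_S .$$
The instrument $Z$, the confounder $U$, and the shocks are independent nondegenerate normal variables, and $\pi\delta_1\delta_2\ne0$. Treatment has population mean $\mu$ and variance $\sigma^2$. The selection variable $S$ is standard normal, so $|\gamma|<1$.

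A unit is retained when $S\in I$, where $I\neq\mathbb R$ is an interval of positive length. We call this *interval truncation*, and *one-sided truncation* when $I$ is a half-line. The analyst observes $(Z,T,Y)$ for $n$ independent retained units. We do not standardize the observed variables, because an analyst who sees only retained units does not know their population scales.

Write $\psi=1-Var(S\mid S\in I)$. The retained variance of treatment is $v=\sigma^2(1-\psi\gamma^2)$. Let $\beta_{IV}$ and $\beta_{OLS}$ be the probability limits of the two estimators in the retained sample.

Selection on $T$ leaves the regression of $(Z,Y)$ on $T$ unchanged, as in the classical range-restriction formulas (Lawley 1943). Let $\alpha\neq0$ be the slope of $Z$ on $T$, and let $k=Cov(Z,Y\mid T)/\alpha$.

**Lemma 1.** *In this model $k\neq 0$, and*
$$\beta=\beta_{OLS}+k/\sigma^2,\qquad \beta_{IV}=\beta_{OLS}+k/v .$$
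*Conversely, every nondegenerate normal linear regression of $(Z,Y)$ on $T$ with $\alpha,k\ne0$ is compatible with every choice of $(\mu,\sigma^2,\gamma,I)$.*

The display restates the bias formula of Elwert and Segarra. The effect lies a fraction $\psi\gamma^2\in[0,1)$ of the way from IV to OLS. The gap between the bounds is $\Delta=|k|/v$.

We fix the regression of $(Z,Y)$ on $T$ and reveal it to the analyst. This strengthens our lower bounds. It matters little for the upper bounds: for a fixed regression, with $v$ bounded away from zero and infinity, estimating $\beta_{OLS}$ and $k$ adds only $O(n^{-1/2})$ to the length of an interval.

We index the two kinds of truncation by a number $d$, and define $K$ and $N=K^{d+2}$ as follows.

| Truncation | $d$ | $K$ | $N$ |
|---|---|---|---|
| Interval | 6 | $p^{-2}$ | $p^{-16}$ |
| One-sided | 4 | $\log(e/p)$ | $\log^6(e/p)$ |

Let $\mathcal M_d(p)$ contain all models with the given regression, the given kind of truncation, and $\Pr(S\in I)\ge p$.

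**Definition 1.** The *best relative width*, $W_d(n,p)$, is the infimum of all $w$ for which some interval computed from the data has the following property. In every model in $\mathcal M_d(p)$, with probability at least $0.95$, the interval both contains $\beta$ and has length at most $w\Delta$.

The IV–OLS bounds correspond to relative width one.

## 3 Narrowing the Bounds: Qualitative Analysis

By Lemma 1, learning $\beta$ amounts to learning $\sigma^2$. Among retained units,
$$T\ \overset{\text{law}}{=}\ \mu+\sigma\gamma\,(S\mid S\in I)+\sigma\sqrt{1-\gamma^2}\,G, \tag{1}$$
where $G$ always denotes an independent standard normal variable. The middle term is not normal, and its shape suffices for identification.

**Proposition 1.** *In the model of Section 2, the first six retained moments of $T$ determine $\sigma^2$, and the first five do not. Within the one-sided models, the first four determine $\sigma^2$, and the first three do not. In particular, the retained distribution of $(Z,T,Y)$ identifies $\beta$.*

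An informal calculation shows why this identification is weak. Suppose that $I$ is a narrow central window, with width of order $p$. The middle term of (1) is then almost uniform, with scale of order $\gamma p$. The fourth cumulant of $T$ reveals the product $\gamma p$, but the bias depends on $\gamma$.

To separate the two factors, the analyst must detect that the nearly uniform density is slightly curved. This curvature is of order $p^2$. Once the fourth cumulant is held fixed, it first appears in the sixth cumulant, with size $(\gamma p)^6p^2$. Equating this to the sampling error $n^{-1/2}$ gives $\gamma^2\approx(np^{16})^{-1/6}$.

## 4 Narrowing the Bounds: Quantitative Analysis

### 4.1 Selection on Treatment Alone

Our main result confirms this rate and shows that no other configuration is harder. Here $\asymp$ means that the ratio of the two sides lies between two positive absolute constants.

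**Proposition 2.** *In the model of Section 2, for all $n\ge2$ and $0<p\le0.99$,*
$$W_6(n,p)\asymp\min\left\{1,\left(\frac{1}{np^{16}}\right)^{1/6}\right\},\qquad W_4(n,p)\asymp\min\left\{1,\left(\frac{\log^6(e/p)}{n}\right)^{1/4}\right\}.$$

The lower bounds apply to every method, including maximum likelihood. For $n$ above an absolute constant, the upper bounds are attained by reporting the effects of all models whose central moments through order $d$ are close to those of the sample.

The truncation procedure matters twice. Admitting a second cutoff slows the rate from $n^{-1/4}$ to $n^{-1/6}$. It also turns a logarithmic cost of severe truncation into a polynomial one.

Below the critical sample size $N$, we can give the exact limit.

**Proposition 3.** *In the model of Section 2, let $n\to\infty$, with $p\le0.99$ allowed to depend on $n$. Then $W_d(n,p)\to1$ if $n/N\to0$, and $W_d(n,p)\to0$ if $n/N\to\infty$.*

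Thus the IV–OLS bounds are asymptotically minimax when $n\ll N$, even though the effect is point identified in every model.

The difficulty also arises under ordinary amounts of truncation.

**Example 1.** Suppose that the sample consists of the middle quintile of $S$, and that the analyst knows this. Compare $\gamma=0$ with $\psi\gamma^2=1/2$ (so $\gamma\approx0.71$), at equal retained means and variances. IV is consistent in the first model. In the second, the effect lies halfway between IV and OLS. With thirty million retained observations, no test separates these models with both error probabilities at most $0.05$. Hence $W_6(3\cdot10^7,\,0.2)\ge1/2$.

The upper bounds rest on the following inequality. It involves only the bivariate normal pair $(T,S)$.

**Proposition 4.** *Consider two distributions of the form (1), with population variances $\sigma^2$ and $\sigma_1^2$, retained shares at least $p$, and retained variances at most $2$. If $d=4$, assume that both are one-sided. If their central moments of orders $2,\dots,d$ differ by at most $\epsilon\le1$, then*
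$$|\sigma^2-\sigma_1^2|\le C\,K^{1+2/d}\,\epsilon^{2/d}$$
*for an absolute constant $C$.*

### 4.2 Selection on a Mediator or on the Confounder

Elwert and Segarra also study models in which $S$ mediates the effect or depends on $U$. There, IV and OLS need not bound the effect. Proposition 4 still applies, because it does not depend on the graph.

**Corollary 1.** *Let $(Z,T,Y,S)$ be any nondegenerate normal vector, truncated on $S$ with retained share at least a fixed $p>0$. The population covariance matrix of $(Z,T,Y)$ is identified. It can be estimated with error $O_P(n^{-1/6})$ under interval truncation and $O_P(n^{-1/4})$ under one-sided truncation, uniformly over models with bounded variances. The same holds for $Cov(Z,Y)/Cov(Z,T)$ if $|Cov(Z,T)|$ is bounded away from zero.*

This ratio equals $\beta$ when $S$ depends on treatment and the confounder (their Figure 4). It equals the total effect of treatment when $S$ is a mediator (their Figure 3).

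## 5 Conclusion

In the linear Gaussian model with selection on treatment alone, the IV–OLS bounds can be narrowed to a point in the limit. The worst-case price is a sample of order $p^{-16}w^{-6}$ for a small relative width $w$, or $\log^6(e/p)\,w^{-4}$ when truncation is known to be one-sided. By contrast, Lemma 1 shows that external knowledge of the population variance of treatment removes the bias directly.

Three limits should be noted. The results concern the worst case, and individual models can be easier. We have not optimized the constants in Proposition 2. Finally, the upper bounds rely on normality, whereas the lower bounds carry over to any larger class of models.

## 6 Appendix

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. Write $\phi,\Phi$ for the standard normal density and distribution function, and put $d_0=d/2+1\in\{3,4\}$.

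### 6.1 Preliminaries

*Proof of Lemma 1.* Since $S$ is independent of $(Z,Y)$ given $T$, selection preserves their regression on $T$. In any population with this regression and $Var(T)=x$,
$$Cov(Z,T)=\alpha x,\qquad Cov(Z,Y)=\alpha\beta_{OLS}\,x+Cov(Z,Y\mid T).$$
Taking $x=\sigma^2$ and $x=v$ gives the two formulas. Confounding gives $\beta\ne\beta_{OLS}$, so $k\neq0$.

Conversely, the regression and $T\sim N(\mu,\sigma^2)$ define a nondegenerate normal vector $(Z,T,Y)$. Set $\pi=Cov(Z,T)/Var(Z)$ and $\beta=Cov(Z,Y)/Cov(Z,T)$. The pair $(T-\pi Z,\,Y-\beta T)$ is independent of $Z$. Its correlation $\varrho$ satisfies $0<|\varrho|<1$, since $k\ne0$. It therefore decomposes into independent normal shocks and a common factor $U$ with standardized loadings $\sqrt{|\varrho|}$ and $\operatorname{sign}(\varrho)\sqrt{|\varrho|}$. Finally, generate $S$ from $T$. ∎

A *truncated normal* is a normal variable restricted to an interval other than $\mathbb R$. Its *parent variance* is the variance before restriction. We use three standard facts:

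- Restriction to an interval does not increase the variance of a normal variable.
- Truncated normals and their convolutions with normals are log-concave.
- A log-concave density $g$ with mean zero and variance in $[1/4,2]$ satisfies
$$g(x)\le Ce^{-c|x|}\ \text{ for all }x,\qquad g(x)\ge c_*\ \text{ for }|x|\le c_*, \tag{2}$$
for an absolute $c_*>0$ (Lovász and Vempala 2007, Section 5). In particular, its mode and its moments of each fixed order are bounded.

A density bounded by $D$ has variance at least $1/(12D^2)$. The density of $S\mid S\in I$ is at most $1/p$. For $I=[s,\infty)$, it is at most $C(1+\max\{s,0\})$, and $s\le\sqrt{2\log(1/p)}$. Hence, in both classes,
$$Var(S\mid S\in I)\ge c/K. \tag{3}$$

For an interval $H\ne\mathbb R$, define
$$\ell_H(y)=\log\Pr(G+y\in H),\qquad \psi_H=-\ell_H''(0).$$
The derivatives of $\ell_H(y)+y^2/2$ are the cumulants of $N(y,1)$ restricted to $H$. So $-1\le\ell_H''\le0$, and each higher derivative is bounded uniformly in $y$ and $H$.

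### 6.2 Proof of the Lower Bounds (Propositions 2 and 3)

Given $H$ and $\theta\in(0,1)$, consider the model that retains a unit when $\theta T+G\in H$, with
$$\sigma^{-2}=1-\theta^2\psi_H,\qquad \mu=-\sigma^2\theta\,\ell_H'(0).$$
Standardizing $\theta T+G$ puts this model in the form of Section 2. The retained density of $T$ is proportional to $\phi(t)e^{Q(t)}$, where
$$Q(t)=\ell_H(\theta t)-\ell_H(0)-\theta\ell_H'(0)\,t-\tfrac12\theta^2\ell_H''(0)\,t^2 .$$
We have $|Q''|\le\theta^2$ and $|Q(t)|\le\theta^2t^2/2$.

**Lemma 2.** *Fix $0<B<1$. Suppose that two such models lie in $\mathcal M_d(p)$, with $\theta_0,\theta_1\le B$ and $|Q_0(t)-Q_1(t)|\le\epsilon(1+|t|)^8$ for all $t$. There is $c_B>0$ such that $\sqrt n\,\epsilon\le c_B$ implies*
$$W_d(n,p)\ge\frac{|\theta_1^2\psi_{H_1}-\theta_0^2\psi_{H_0}|}{1+\theta_0^2}.$$

*Proof.* Let $u_i=(\phi e^{Q_i})^{1/2}$. Then $\|u_i\|_2\ge c$, and
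$$\|u_0-u_1\|_2^2\le\tfrac14\int\phi(t)e^{B^2t^2/2}\,|Q_0-Q_1|^2\,dt\le C_B\epsilon^2 .$$
After normalization, the Hellinger distance is at most $C_B\epsilon$. The law of $(Z,Y)$ given $T$ is common to both models. So the two samples are at total variation distance at most $C_B\sqrt n\,\epsilon\le1/2$.

Take an interval as in Definition 1. Under model 0, it contains $\beta_0$ and has length at most $w|k|/v_0$ with probability at least $0.95$. Under the same model, it contains $\beta_1$ with probability at least $0.45$. These events intersect, so Lemma 1 gives $w\ge v_0|\sigma_0^{-2}-\sigma_1^{-2}|$. Finally, the Cramér–Rao inequality for location gives $v_0\ge1/E[1-Q_0''(T)]\ge1/(1+\theta_0^2)$. ∎

**Severe truncation.** Fix $M\ge2$ and $0<B<1$. Constants in this construction may depend on both. Let $\theta_0\le B^2/M$. For large $s$, put $s_0=s$, $s_1=Ms$, and $r_i=\theta_i/s_i$. We choose $\theta_1$ below.

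*Interval case.* Take $H_i=[-1/s_i,1/s_i]$, and define
$$F(z,\xi)=\log\int_{-1}^1e^{zx-\xi x^2/2}\,dx .$$
Then $\ell_{H_i}(y)=-y^2/2+F(y/s_i,s_i^{-2})+\text{constant}$. The function $F$ is even in $z$. Each of its partial derivatives is bounded, being a joint cumulant of bounded variables. Write $F_j=\partial_z^jF$, and note that $F_4(0,0)=-2/15\neq0$.

Choose $\theta_1$ so that $r_1^4F_4(0,s_1^{-2})=r_0^4F_4(0,s_0^{-2})$. Then $r_1=r_0(1+O(s^{-2}))$. The derivatives of $Q_0-Q_1$ at zero vanish through order five. Its sixth derivative is
$$r_0^6F_6(r_0t,s_0^{-2})-r_1^6F_6(r_1t,s_1^{-2})=O\big(r_0^6s^{-2}(1+|t|)\big).$$
By Taylor's theorem, we may take $\epsilon=C\theta_0^6s^{-8}$. The index $\theta_iT+G$ has mean zero and variance in $[1,C]$, so both retained shares are at least $c/s$.

*One-sided case.* Take $H_i=[s_i,\infty)$. Given $G\ge x>0$, the variable $x(G-x)$ has density proportional to $e^{-z-z^2/(2x^2)}$ on $z>0$. Its moments equal those of a standard exponential variable up to $O(x^{-2})$. Hence, for $j\ge2$, the $j$th cumulant of $G\mid G\ge x$ is
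$$(j-1)!\,x^{-j}\,(1+O(x^{-2})).$$

Choose $\theta_1$ so that $Q_1'''(0)=Q_0'''(0)$. Again $r_1=r_0(1+O(s^{-2}))$. For $|t|\le1/(4r_0)$,
$$Q_i''''(t)=6r_i^4(1-r_it)^{-4}(1+O(s^{-2})),$$
so $|Q_0-Q_1|\le Cr_0^4s^{-2}t^4$ on this range. Outside it, $|Q_0-Q_1|\le t^2\le(4r_0)^6t^8$. We may therefore take $\epsilon=C\theta_0^4s^{-6}$. Since $\ell_{H_i}'(0)\le2s_i$, the index has mean at least $-Cs$ and variance at least one. Both retained shares are at least $1-\Phi(Cs)$.

*Conclusion for both cases.* Set $s=c\sqrt K$ with $c$ small. For $p$ below some $p_0(M,B)$, both models lie in $\mathcal M_d(p)$, and
$$\epsilon\le C\theta_0^dN^{-1/2},\qquad \theta_1=M\theta_0(1+O(s^{-2}))\le B,\qquad \psi_{H_i}=1-O(s^{-2}).$$

For Proposition 2, take $M=2$, $B=1/2$, and $\theta_0^2=c\min\{1,(N/n)^{1/d}\}$ with $c$ small. Lemma 2 gives $W_d\ge\theta_0^2$ for all $p$ below an absolute constant $p_0$.

For Proposition 3, suppose that $n/N\to0$, which forces $p\to0$. Take $\theta_0=B^2/M$. Then $\sqrt n\,\epsilon\to0$, and Lemma 2 gives
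$$\liminf W_d\ge B^4\,\frac{1-M^{-2}}{1+M^{-2}} .$$
Letting $B\to1$ and $M\to\infty$ yields $\liminf W_d\ge1$.

**Mild truncation.** It remains to show that $W_d\ge cn^{-1/d}$ for $p_0\le p\le0.99$. Take $H=[-x,x]$ if $d=6$, and $H=[-x,\infty)$ if $d=4$. Differentiating $\ell_H$ shows that, for large $x$,
$$\psi_H\asymp x\phi(x),\qquad |\ell_H^{(d_0)}(0)|\asymp x^{d_0-1}\phi(x),$$
and that $\ell_H^{(d_0)}(0)$ has constant sign. So the positive ratio
$$\psi_H\big/|\ell_H^{(d_0)}(0)|^{2/d_0} \tag{4}$$
tends to zero. We can therefore fix two such intervals $H_0,H_1$, each of normal probability above $0.995$, with different values of (4).

Choose $\theta_1$ proportional to $\theta_0$ so that $Q_0^{(d_0)}(0)=Q_1^{(d_0)}(0)$. The derivatives of $Q_0-Q_1$ at zero then vanish through order $d-1$, using symmetry when $d=6$. Thus $|Q_0-Q_1|\le C\theta_0^d|t|^d$, while $|\theta_1^2\psi_{H_1}-\theta_0^2\psi_{H_0}|=c\theta_0^2$. For small $\theta_0$, both retained shares exceed $0.99$. Lemma 2 with $\theta_0^2=cn^{-1/d}$ completes the proof. ∎

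### 6.3 Proof of the Moment Inequality (Proposition 4)

**Lemma 3.** *The function $\ell_H'''$ has no zero if $H$ is a half-line, and at most one zero if $H$ is bounded.*

*Proof.* By reflection, it suffices to show that $\ell_H'''(y)>0$ when $H$ has endpoints $-\infty<x_0<x_1\le\infty$ and $y<(x_0+x_1)/2$. Let $g$ be the density of $N(y,1)$ restricted to $H$, and let $m$ be its mean. Reflecting about $y$ and about the midpoint shows that $y<m<(x_0+x_1)/2$.

Put $D(x)=g(m+x)-g(m-x)$ and $z=m-x_0$. Then $D<0$ on $(0,z)$, $D\ge0$ on $(z,\infty)$, and $\int_0^\infty xD(x)\,dx=0$. The third central moment is therefore
$$\int_0^\infty x^3D(x)\,dx=\int_0^\infty x(x^2-z^2)D(x)\,dx>0.\qquad∎$$

In the next two lemmas, $X$ is a truncated normal with density $g$, support $J$, and parent variance $a^2$. The variable $\tilde X=X_1+\nu G$ has density $\tilde g$, where $\nu>0$ and $X_1$ is a truncated normal or a constant. The norm $\|P\|$ of a polynomial is the sum of the absolute values of its coefficients.

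**Lemma 4.** *The difference $g-\tilde g$ changes sign at most six times, and at most four times if $X$ and $X_1$ are both one-sided. If $X_1$ is constant, it changes sign at most four times, and at most three times if $X$ is one-sided.*

*Proof.* If $X_1$ is a truncated normal, Bayes' rule shows that $\log\tilde g(x)$ is a quadratic plus $\ell_H(\lambda x)$. Here $\lambda\neq0$, and $H$ is an affine image of the support of $X_1$. By Lemma 3 and Rolle's theorem, $\log g-\log\tilde g$ has at most four zeros in $J$, or three if $H$ is a half-line.

If $X_1$ is constant, this difference is a polynomial of degree at most two on $J$. It is not identically zero, because $\int_J\tilde g<1$.

Outside $J$ we have $g<\tilde g$. Each finite endpoint of $J$ adds at most one sign change. ∎

Suppose that there are at most $m\le6$ sign changes. Placing a root at each gives a polynomial $P$ of degree at most $m$, with $\|P\|=1$ and $P(g-\tilde g)\ge0$. Hence
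$$\int|P|\,|g-\tilde g|\le\eta,\qquad\text{where }\ \eta=\max_{j\le m}|EX^j-E\tilde X^j| . \tag{5}$$

**Lemma 5.** *Suppose that $EX=E\tilde X=0$, $Var(X)=1$, and $Var(\tilde X)\in[1/2,2]$. Let $h$ be the largest value of $g$ at a finite endpoint of $J$, and let $\eta$ be as in (5). Then*

*(a) $|1-a^{-2}|+|EX^3|+|EX^4-3|\le Ch^{0.9}$;*

*(b) $\eta\ge c\,h^{1.1}\nu^{14}$.*

*Proof.* (a) On $J$, write $(\log g)'(x)=u-a^{-2}x$, and let $m_j=EX^j$. Let $B_j$ be the increment of $x^jg(x)$ between the endpoints of $J$. By (2), $|B_j|\le Ch^{0.9}$ for $j\le3$. Integrating $(x^jg)'$ for $j=0,1,2,3$ gives
$$u=B_0,\qquad 1-a^{-2}=B_1,\qquad u-a^{-2}m_3=B_2,\qquad 3+um_3-a^{-2}m_4=B_3 .$$
Since $m_3$ and $m_4$ are bounded, (a) follows.

(b) Let $x_*$ be an endpoint with $g(x_*)=h$, and put $L=1+|x_*|$. By (2), $L^{13}\le Ch^{-0.1}$. On $J$ we have $|(\log g)'(x)|\le C+|x|$. Also,
$$-\nu^{-2}\le\nu^{-4}Var(X_1\mid\tilde X=x)-\nu^{-2}=(\log\tilde g)''(x)\le0 .$$
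Since the mode of $\tilde g$ is bounded, $|(\log\tilde g)'(x)|\le(C+|x|)/\nu^2$.

Let $\rho=c\nu^2/L$ with $c$ small, and recall that $\nu^2\le2$. Consider the two intervals of length $\rho$ adjacent to $x_*$. On both, $\tilde g$ is within a factor $1.1$ of $\tilde g(x_*)$. The inner interval lies in $J$ by (2), and there $g$ is within a factor $1.1$ of $h$. On the outer interval, $g=0$. Thus $|g-\tilde g|\ge h/3$ on the outer interval if $\tilde g(x_*)\ge h/2$, and on the inner interval otherwise.

Write $P(x)=P_*((x-x_*)/\rho)$, so that $1=\|P\|\le(L/\rho)^6\|P_*\|$. By equivalence of norms on polynomials of degree at most six, the integral of $|P|$ over either interval is at least $c\rho(\rho/L)^6$. Now (5) gives
$$\eta\ge ch\rho^7L^{-6}\ge ch\nu^{14}L^{-13}\ge ch^{1.1}\nu^{14}.\qquad∎$$

**Lemma 6.** *Let $X$ be a truncated normal, one-sided if $d=4$, with variance $r^2\le2$ and parent variance $a^2\le CKr^2$. If its cumulants of orders $3,\dots,d_0$ are at most $\zeta$ in absolute value, then $a^2-r^2\le CK\zeta^{2/d_0}$.*

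*Proof.* Standardize $X$ and compare it with $\tilde X=G$, so that $\nu=1$. By Lemma 4 we may take $m=d_0$, and then $\eta\le C\zeta r^{-d_0}$. Lemma 5 gives $1-r^2/a^2\le C\eta^{9/11}$. The left side is also at most one, and $2/d_0<9/11$. So it is at most $C\eta^{2/d_0}$. Multiplying by $a^2\le CKr^2$ proves the claim. ∎

*Proof of Proposition 4.* By (1), the two centered distributions are those of $X+bG$ and $X_1+b_1G$. By continuity in the correlations and by symmetry, we may assume that $X$ and $X_1$ are nondegenerate centered truncated normals and that $b<b_1$. Let $a^2$ and $a_1^2$ be their parent variances. Put
$$\nu^2=b_1^2-b^2,\qquad\tilde X=X_1+\nu G,\qquad\tilde a^2=a_1^2+\nu^2 .$$
Then $\sigma^2-\sigma_1^2=a^2-\tilde a^2$. By (3), each of $a^2,a_1^2,\tilde a^2$ is at most $CK$ times the variance of the corresponding variable.

Cumulants add under convolution, and all moments involved are bounded. So the first $d$ moments of $X$ and $\tilde X$ differ by at most $C\epsilon$. With $r^2=Var(X)\le2$, define
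$$\eta=\max_{j\le d}\,r^{-j}|EX^j-E\tilde X^j|\le C\epsilon r^{-d}.$$

Let $\eta_0$ be a small absolute constant. If $\eta>\eta_0$, then $r^2\le C\epsilon^{2/d}$ and $Var(\tilde X)\le r^2+\epsilon\le C\epsilon^{2/d}$. Both $a^2$ and $\tilde a^2$ are then at most $CK\epsilon^{2/d}$, and we are done.

Otherwise, divide all variables by $r$ and keep the same notation. Since $r^2\eta^{2/d}\le C\epsilon^{2/d}$, it suffices to prove
$$|a^2-\tilde a^2|\le CK^{1+2/d}\eta^{2/d}. \tag{6}$$
Inequality (5) and Lemma 5 now apply with $m=d$. We distinguish two cases.

*Case 1: $h\le\nu^{140}$.* Lemma 5(b) gives $\eta\ge ch^{1.2}$, so $h^{0.9}\le C\eta^{3/4}$. By Lemma 5(a), $a^2-1\le CK\eta^{3/4}$, and the third and fourth cumulants of $X$ are $O(\eta^{3/4})$. The same cumulant bound then holds for $\tilde X$, and hence for $X_1$. Lemma 6 gives
$$0\le\tilde a^2-Var(\tilde X)=a_1^2-Var(X_1)\le CK\eta^{3/(2d_0)} .$$
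For both values of $d$, we have $3/(2d_0)\ge2/d$. Since $|Var(\tilde X)-1|\le\eta$, (6) follows.

*Case 2: $h>\nu^{140}$.* Lemma 5(b) gives $\eta\ge c\nu^{168}$. For small $\eta_0$, this forces $Var(X_1)\in[1/4,2]$. By (2), the supports of $X$ and $X_1$ both contain $[-c_*,c_*]$.

On their supports, write the densities of $X$ and $X_1$ as $e^{q}$ and $e^{q_1}$, with $q$ and $q_1$ concave quadratics. By (2), $q_1(0)\le C$. As in Lemma 5(a), $q_1'(0)$ is the increment of the density between its endpoints, so it is bounded. Thus $e^{q_1(y)}\le Ce^{C|y|}$ on all of $\mathbb R$.

Convolve $e^{q_1}$, taken over the whole line, with the $N(0,\nu^2)$ density. The result is $e^{\tilde q}$, where $\tilde q$ is a quadratic with $\tilde q''=-\tilde a^{-2}$. For $|x|\le c_*/2$,
$$0\le e^{\tilde q(x)}-\tilde g(x)\le\int_{|y|\ge c_*}Ce^{C|y|}\,\frac1\nu\,\phi\Big(\frac{x-y}{\nu}\Big)\,dy\le Ce^{-c/\nu^2}\le C\nu^{168}\le C\eta .$$
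Combining this with (5) gives
$$\int_{|x|\le c_*/2}|P|\,|e^q-e^{\tilde q}|\le C\eta .$$

Fix three disjoint closed subintervals of $[-c_*/2,c_*/2]$ of positive length. The integral of $|P|$ over each is at least $c$. So each contains a point at which $|e^q-e^{\tilde q}|\le C\eta$. Since $e^q\ge c_*$ there and $\eta\le\eta_0$, we have $|q-\tilde q|\le C\eta$ at these three points.

Taking the second divided difference yields $|a^{-2}-\tilde a^{-2}|\le C\eta$. Finally, $a^2,\tilde a^2\le CK$ gives
$$|a^2-\tilde a^2|\le CK\min\{1,K\eta\}\le CK(K\eta)^{2/d},$$
which is (6). ∎

### 6.4 Proof of the Upper Bounds (Propositions 2 and 3)

Let $m_j$ be the retained central moments of $T$, and let $\hat m_j$ be their sample versions. By log-concavity and Chebyshev's inequality, there is an absolute $C_0$ such that, with probability at least $0.95$,
$$|\hat m_j-m_j|<C_0\,v^{j/2}n^{-1/2}\qquad\text{for }j=2,\dots,d. \tag{7}$$
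Report the smallest closed interval containing the effects of all models in $\mathcal M_d(p)$ that satisfy (7). If there are none, report any point.

Suppose that the true model satisfies (7) and that $n$ exceeds a large absolute constant $n_0$. Rescale $T$ so that the true $v$ equals one; relative widths are unchanged. Any other model satisfying (7) has retained variance $v_1=1+O(n^{-1/2})$, and its central moments through order $d$ are within $Cn^{-1/2}$ of the true ones. Since $\sigma^2\ge1$ and $\sigma_1^2\ge v_1\ge1/2$, Lemma 1 and Proposition 4 give
$$|\beta_1-\beta|\le2|k|\,|\sigma_1^2-\sigma^2|\le C\,(N/n)^{1/d}\,\Delta .$$
Every such $\beta_1$ also lies between $\beta_{OLS}$ and $\beta_{OLS}+k/v_1$. Therefore
$$W_d(n,p)\le\min\big\{1+Cn^{-1/2},\ C(N/n)^{1/d}\big\}.$$

For $2\le n\le n_0$, use two observations $T_1,T_2$. By (2), $cv\le(T_1-T_2)^2\le Cv$ with probability at least $0.95$. The interval from $\beta_{OLS}$ to $\beta_{OLS}+Ck/(T_1-T_2)^2$ then shows that $W_d\le C$. Together with Section 6.2, this proves both propositions. ∎

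### 6.5 Proofs of the Remaining Results

*Proof of Proposition 1.* For sufficiency, rescale and apply Proposition 4 with $\epsilon=0$, taking $p$ to be the smaller retained share.

For necessity, take the intervals $H_0,H_1$ chosen after (4). Consider $\mu_i+a_i(S\mid S\in H_i)+b_iG$ for $i=0,1$. Choose $a_0,a_1>0$ to equate the cumulants of order $d_0$. Then choose $b_i>0$ and $\mu_i$ to equate the variances and means. The first $d-1$ moments now agree, using symmetry when $d=6$. But the population variances $v+a_i^2\psi_{H_i}$ differ, because the ratios (4) differ. ∎

*Proof of Corollary 1.* Each of $Z,T,Y$, and each of their pairwise sums, has a retained distribution of the form (1). Proposition 4 identifies its population variance. Estimate that variance from any distribution in the class that satisfies (7), with $C_0$ chosen for the desired confidence level. By Proposition 4, the error is at most $Cv(N/n)^{1/d}$. Choosing a distribution that minimizes $\max_j v^{-j/2}|\hat m_j-m_j|$ to within $n^{-1/2}$ gives one estimator for all confidence levels. The covariances follow by polarization. ∎

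*Proof of Example 1.* Here $I=[-x,x]$ with $x=\Phi^{-1}(0.6)<0.2534$, so $1-\psi\le x^2/3$. Standardize the retained treatment. It is $N(0,1)$ in the first model. In the second, it is $rX+\sqrt{1-r^2}\,G$, where $X$ is the standardized version of $S\mid S\in I$. We have $|X|\le1.8$ and $r^2=(1-\psi)/\psi\le0.0219$.

Parseval's identity for the Hermite polynomials $He_j$ gives the chi-squared divergence
$$\chi^2=\sum_{j\ge1}r^{2j}\,\frac{(E\,He_j(X))^2}{j!}.$$
Only even $j\ge4$ contribute. Since $1\le EX^4\le1.8^2$, we have $|E\,He_4(X)|\le2$. Cramér's inequality, $|He_j(z)|\le1.09\sqrt{j!}\,e^{z^2/4}$, bounds each later term by $7r^{2j}$. Hence
$$\chi^2\le\frac{r^8}{6}+\frac{7r^{12}}{1-r^4}<4\cdot10^{-8}.$$

For $n=3\cdot10^7$, the total variation distance between the two samples is at most $\frac12(e^{n\chi^2}-1)^{1/2}<0.77$. A test with both errors at most $0.05$ would require distance at least $0.9$. The two models have the same $\Delta$, and their effects differ by $\Delta/2$. An interval as in Definition 1 with $w<1/2$ would supply such a test, so $W_6(3\cdot10^7,0.2)\ge1/2$. ∎
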